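# Approximation thresholds for node-weighted compact location on hereditary classes of metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $p$ sites so as to minimize the sum of their pairwise distances, or squared distances, plus the sum of their node weights. The triangle inequality is known to give performance guarantees of 2 and 4, respectively. We determine how far these guarantees improve under further assumptions on the distances.

To every class of finite metrics closed under subspaces, scaling and limits, we assign a number $\rho$ defined by the multipartite configurations in the class. One randomized polynomial-time algorithm, with a parameter depending on the class and on $\varepsilon$, achieves the ratio $\rho+\varepsilon$. The ratio $\rho-\varepsilon$ cannot be achieved, even when the input differs from a member of the class only by an arbitrarily small fixed rounding error, unless 3SAT has a randomized algorithm with running time $O(2^{n^{1-\eta}})$ for some $\eta>0$. Under the same assumption, we characterize the classes that admit an approximation scheme. They include networks with an excluded minor and subsets of $L_q$, $q<\infty$, of any dimension.

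## 1. Introduction and motivation

Krumke, Marathe, Noltemeier, Radhakrishnan, Ravi and Rosenkrantz [17] studied the placement of $p$ facilities that should lie close to one another. A typical application is the choice of processors for the communicating parts of a job. They showed that, unless P = NP, no approximation guarantee is possible for arbitrary distances. Under the triangle inequality, they obtained the ratio $2-2/p$ for the sum of the distances and $4-6/p$ for the sum of their squares. They left the corresponding lower bounds open.

In applications one usually knows more than the triangle inequality. The sites may lie in a planar network or a normed space, or certain configurations may be impossible. Each such assumption defines a class of metrics, and one would like to know the best guarantee for that class. We answer this question for all classes at once, for the node-weighted problems introduced in Section 9 of [17].

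There turns out to be only one source of difficulty. Suppose that the sites come in finitely many types. Suppose also that, for each pair of sites of different types, the class lets us choose freely between a *planted* distance and a *generic* distance. Then a placement that uses planted distances can be hidden, just as a clique can be hidden in a graph. We prove that the largest gap obtainable in this way is matched by a polynomial-time algorithm.

Section 2 gives the definitions, Section 3 states the results, and Section 4 reviews earlier work. The lower bound is proved in Section 5 and the algorithm is developed in Sections 6–8. Section 9 evaluates the threshold for several classes, and Section 10 concludes.

## 2. Preliminaries and problem definitions

Metrics may assign distance zero to distinct points. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We fix an exponent $e\in\{1,2\}$.

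**Definition 2.1.** An instance consists of a set $V$ of $n$ sites, a rational metric $d$ on $V$, rational node weights $\omega\ge0$, and an integer $2\le p\le n$. Put $c=d^e$. A *placement* is a $p$-subset $P\subseteq V$, and its cost is
$$\sum_{\{x,y\}\subseteq P}c(x,y)+\sum_{x\in P}\omega(x).$$
The problem of minimizing this cost is (Min-Sum) if $e=1$ and (Min-Var) if $e=2$.

For nonnegative vectors $\mu,\nu$ on $V$, write $c(\mu,\nu)=\sum_{x,y}\mu(x)\nu(y)c(x,y)$ and $f(\mu)=\sum_x\mu(x)f(x)$. A point or a set in place of a vector stands for the uniform distribution on it. With $w=2\omega/p$, define
$$Q(\mu)=c(\mu,\mu)+w(\mu).$$
The cost of $P$ is $\frac{p^2}{2}Q(P)$, so we minimize $Q$. A probability vector is *admissible* if its entries are at most $1/p$.

**Definition 2.2.** A *class* is a family $\mathcal M$ of finite metrics closed under isometries, subspaces, positive scaling and pointwise limits. A metric $d$ is *$\tau$-close* to $\mathcal M$ if $d_0\le d\le(1+\tau)d_0$ for some $d_0\in\mathcal M$.

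Every family of metrics generates a class. The tolerance $\tau$ accounts for the rounding of real distances to rational input.

**Definition 2.3.** Let $r,g$ be symmetric nonnegative $m\times m$ matrices with the same diagonal. Let $F$ be a graph whose vertices have types in $[m]$, with no edge inside a type. For distinct vertices $x,y$ of types $i,j$, put
$$c_F(x,y)=\begin{cases}r_{ij}&\text{if }xy\text{ is an edge of }F,\\ g_{ij}&\text{otherwise.}\end{cases}$$
The pair $(r,g)$ is a *template* of $\mathcal M$ if $c_F^{1/e}\in\mathcal M$ for every such $F$.

For a matrix $a$ and a vector $u\ge0$, let
$$\operatorname{val}(a,u)=\min\Big\{\lambda^{T}a\lambda+u\cdot\lambda:\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
The *threshold* $\rho=\rho_e(\mathcal M)$ is the least number $\rho\ge1$ such that
$$\operatorname{val}(g,u)\le\rho\operatorname{val}(r,u)\tag{1}$$
for all templates $(r,g)$ of $\mathcal M$, of any order $m$, and all $u\ge0$.

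**Observation 2.4.** *We have $\rho\le2^e\le4$.*

**Proof.** For any types $i,j,l$, some $F$ contains a triangle with costs $g_{ij},r_{il},r_{jl}$. Hence $g_{ij}\le2^{e-1}(r_{il}+r_{jl})$. Multiply by $\lambda_i\lambda_j\lambda_l$ and sum. □

The lower bounds use the randomized form of Manurangsi's Almost-Exponential Time Hypothesis [18]. The algorithms need no assumption.

**Hypothesis 2.5.** There is no $\eta>0$ for which a bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\eta}})$.

A randomized $\alpha$-approximation algorithm returns a placement that, with probability at least $2/3$, costs at most $\alpha$ times the optimum.

## 3. Summary of results

**Theorem 3.1.** *Let $\mathcal M$ be a class, let $\rho=\rho_e(\mathcal M)$, and let $\varepsilon>0$. The following hold for the node-weighted problem of Definition 2.1.*

1. *For some $\tau>0$, there is a randomized polynomial-time $(\rho+\varepsilon)$-approximation algorithm for instances that are $\tau$-close to $\mathcal M$.*
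2. *Assume Hypothesis 2.5 and $\rho-\varepsilon\ge1$. For no $\tau>0$ is there a randomized polynomial-time $(\rho-\varepsilon)$-approximation algorithm for instances that are $\tau$-close to $\mathcal M$.*

The algorithm sees the metric only as a distance matrix. It depends on $\mathcal M$ only through one integer parameter, which also affects the degree of the polynomial.

Section 9 derives the following consequences.

1. The threshold is 1, so that there is a randomized polynomial-time approximation scheme, exactly when the class has no two-type template with $r_{12}<g_{12}$ and $2r_{12}<g_{11}+g_{22}$.
2. For a family of networks with arbitrary edge lengths, the threshold is 1 if the family excludes a minor and $2^e$ otherwise.
3. For subsets of $L_q$, with $1\le q<\infty$ fixed, the threshold is 1.
4. Intermediate thresholds occur. For (Min-Sum), they include $2h/(h+1)$ for every integer $h\ge2$.

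## 4. Related work

Bender et al. [9] gave an approximation scheme for (Min-Sum) with rectilinear distances in fixed dimension. Shenmaier [23] gave one for Euclidean (Min-Var). For the opposite problem of maximizing the sum of distances, schemes are known for distances of negative type [12] and for doubling metrics [11]. Abboud et al. [1] obtained a quasi-polynomial scheme for that problem in all metrics, using Barman's algorithm for dense subgraphs [8].

Additive schemes for related quadratic problems are known for dense instances [6, 14] and for matrices of small approximate rank or cover number [3, 4]. These results give sufficient conditions for the existence of a scheme. Theorem 3.1 also determines the ratio when there is no scheme, and it yields schemes for some classes whose balls have unbounded VC-dimension. Its form resembles Raghavendra's theorem on constraint satisfaction [21].

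Our lower bound is a direct application of Manurangsi's theorem [18]. The analogous application to dispersion in general metrics appears in [1]. The main contribution is the matching algorithm.

The algorithm borrows several ideas: conditioning to remove correlation [7, 22], the relative-entropy analysis of multiplicative weights [5], conditionally independent copies [24], greedy embedding [13], and the partite construction of Nešetřil and Rödl [20]. Section 8 uses pipage rounding [2] and treats remote points separately, in the spirit of [1, 11].

## 5. Hardness results

We use the following consequence of Theorem 1 of [18]. The reduction given there is deterministic, so it also applies to randomized algorithms under the randomized hypothesis.

**Theorem 5.1** (Manurangsi). *Assume Hypothesis 2.5 and fix $\zeta>0$. No randomized polynomial-time algorithm, given a graph $G$ and an integer $k$, distinguishes the case in which $G$ has a $k$-clique from the case in which every $k$ vertices span at most $\zeta k^2$ edges.*

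**Proof of Theorem 3.1(2).** Choose a template and a vector $u\ge0$ with
$$\operatorname{val}(g,u)>(\rho-\varepsilon)\operatorname{val}(r,u).\tag{2}$$
The triangle inequalities for all the metrics $c_F^{1/e}$ form a finite system of linear inequalities with integer coefficients in the numbers $r_{ij}^{1/e}$ and $g_{ij}^{1/e}$. We can therefore replace these numbers by nearby rationals that satisfy the system and have the same zeros. We make $u$ rational too. If the changes are small, (2) still holds and every $c_F^{1/e}$ is $\tau$-close to $\mathcal M$.

Given $(G,k)$, let $V=V(G)\times[m]$. Join $(v,i)$ and $(v',j)$ in $F$ if $i\ne j$ and $vv'$ is an edge of $G$. Put $c=c_F$, $p=k$ and $w(v,i)=u_i$.

Suppose that $G$ has a $k$-clique. Distribute its vertices among the types in nearly the proportions that attain $\operatorname{val}(r,u)$. This gives a placement with $Q\le\operatorname{val}(r,u)+O(1/k)$.

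In the other case, a placement projects to at most $k$ vertices of $G$, so it contains at most $m^2\zeta k^2$ edges of $F$. Hence every placement has $Q\ge\operatorname{val}(g,u)-O(\zeta+1/k)$.

The implicit constants depend only on $r,g,u$. By (2), a $(\rho-\varepsilon)$-approximation separates the two cases when $\zeta$ is small and $k$ exceeds a constant. Smaller $k$ can be handled by enumeration. □

## 6. Spread distributions

### 6.1. Basic technique

Sample $m$ points from an optimal placement and record their rounded pairwise costs. There are only constantly many such records, so we can guess the record and list all $m$-tuples that fit it.

We first search this list for a distribution in which each coordinate has far more than $p$ possible values, even when the other coordinates are known. The search may instead find a set of $O(p)$ sites containing a constant fraction of the optimum. Such a set can be handled by the methods for dense instances.

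Given the distribution, we repeatedly resample groups of coordinates independently. Every resampling suggests a fractional placement. If all the suggestions are expensive, we can insert expensive distances between any chosen pairs while keeping the recorded distances on the other pairs. A Ramsey argument then gives a template that violates (1).

### 6.2. Operations on distributions

We write $H$ for entropy and $x_{-i}$ for the vector $x$ without its $i$th coordinate.

**Definition 6.1.** A random vector $(x_i)_{i\in I}$ of sites is *$\delta$-spread* if there are numbers $\ell_i\ge1/\delta$ such that $x_i$ takes at most $p2^{\ell_i}$ values and
$$H(x_i\mid x_{-i})\ge\log p+(1-\delta)\ell_i\qquad(i\in I).$$

The numbers $\ell_i$ may have very different orders of magnitude.

**Lemma 6.2.** *Let $(x_i)_{i\in I}$ be $\delta$-spread.*

*(a) Let $J\subseteq I$. Replace $x_J$ by $N\ge1$ variables that are independent given $x_{I\setminus J}$, each having the conditional law of some $x_j$ with $j\in J$. The resulting vector is $N\delta$-spread.*

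*(b) Conditioned on an event of probability at least $\theta$, the vector is $(2\delta/\theta)$-spread.*

*(c) Let $y$ consist of some coordinates other than $x_i$. With probability at least $1-4\delta$, the observed value of $x_i$ has conditional probability at most $2^{-1/(2\delta)}/p$ given $y$.*

**Proof.** (a) Given all the other variables, a new copy of $x_j$ has entropy $H(x_j\mid x_{I\setminus J})\ge H(x_j\mid x_{-j})$.

Now let $i\notin J$. Let $y$ consist of the other retained coordinates, and let $x'=(x'_1,\dots,x'_N)$ be the new variables. These are independent given $(x_i,y)$, so their mutual information with $x_i$ satisfies
$$I(x_i;x'\mid y)\le\sum_aI(x_i;x'_a\mid y)\le N\big(H(x_i\mid y)-H(x_i\mid x_{-i})\big).$$
Consequently
$$H(x_i\mid y,x')\ge NH(x_i\mid x_{-i})-(N-1)H(x_i\mid y)\ge\log p+(1-N\delta)\ell_i.$$

(b) If the event $E$ has probability $q\ge\theta$, then
$$H(x_i\mid x_{-i})\le1+qH(x_i\mid x_{-i},E)+(1-q)(\log p+\ell_i).$$
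Thus $H(x_i\mid x_{-i},E)$ falls short of $\log p+\ell_i$ by at most $(\delta\ell_i+1)/q\le2\delta\ell_i/\theta$.

(c) Given $y$, at most $p2^{\ell_i/2}$ values have conditional probability above $2^{-\ell_i/2}/p$. If $x_i$ takes such a value with overall probability $q$, then
$$H(x_i\mid y)\le1+\log p+\ell_i-q\ell_i/2.$$
Hence $q\le2(\delta\ell_i+1)/\ell_i\le4\delta$. □

### 6.3. Finding a spread distribution

The next procedure may guess logarithmically many points of an unknown set. Its success probability is nevertheless inverse polynomial, because the progress made by each guess is proportional to the number of bits guessed.

**Lemma 6.3.** *Fix $m\ge2$ and $\gamma,\theta_0,\delta\in(0,1)$. There are constants $K,\kappa>0$ and a randomized polynomial-time procedure, with input $\Phi\subseteq V^m$ and $p$, that has the following property. Let $S'\subseteq V$ satisfy*
$$|S'|\ge\gamma p,\qquad|\Phi\cap(S')^m|\ge\theta_0|S'|^m.$$
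*With probability $n^{-O(1)}$, the procedure returns either*

- *a $\delta$-spread distribution supported on $\Phi$, or*
- *a set of at most $Kp$ sites containing at least $\kappa p$ points of $S'$.*

**Proof.** By decreasing $\delta$ and $\theta_0$, we may assume that their reciprocals are integers. Put $\theta_1=\theta_0/(4m)$ and $\theta_2=\theta_0/(8(m+1))$. Let $L$ be a sufficiently large constant integer.

We maintain a positive distribution $\pi$ on $V^m$, with marginals $\pi_i$ and $\pi_{-i}$. Define
$$k_i(v)=\Big\lfloor\log\frac1{p\,\pi_i(v)}\Big\rfloor.$$
A tuple $x$ is *heavy at $i$* if $k_i(x_i)<L$. It is *correlated at $i$* if it is not heavy at $i$ and
$$\pi(x)>2^{\delta k_i(x_i)/2}\,\pi_i(x_i)\,\pi_{-i}(x_{-i}).$$
Let $E$ consist of the tuples of $\Phi$ that are neither heavy nor correlated at any coordinate.

> **Procedure DECORRELATE**
>
> 1. Let $\pi$ be uniform on $V^m$.
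> 2. While $\pi(E)<\theta_2$, perform one of the following $2m+1$ moves, chosen uniformly at random, and recompute $E$.
>    - (A) Double $\pi$ on $E$ and normalize.
>    - (B$_i$) Return $\{v:k_i(v)<L\}$.
>    - (C$_i$) Draw $z$ from $\pi_i$, and replace $\pi(x)$ by $\frac12\big(\pi(x)+\pi_i(x_i)\,\pi(x_{-i}\mid z)\big)$. Here $\pi(\cdot\mid z)$ is conditioned on coordinate $i$ being $z$.
> 3. Extract a spread distribution from $\pi$ as described below, and return it.

*Extraction.* Suppose that $\pi(E)\ge\theta_2$. Draw $x$ from $\pi$ conditioned on $E$, write $k_i=k_i(x_i)$, and put
$$Y_i(x)=\frac{\pi_{-i}(x_{-i})}{\pi\{x'\in E:\ x'_{-i}=x_{-i},\ k_i(x'_i)=k_i\}}.$$
Summing over the values of $x_{-i}$ and $k_i$ gives $\mathbb E[Y_i/k_i^2]\le2/\theta_2$. Hence there is a value of $(k_1,\dots,k_m)$ conditioned on which $\mathbb E Y_i\le2mk_i^2/\theta_2$ for every $i$. Find such a value and condition on it.

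In the resulting distribution, $x_i$ takes at most $p2^{k_i+1}$ values. Its conditional probability given $x_{-i}$ is
$$Y_i(x)\frac{\pi(x)}{\pi_{-i}(x_{-i})}\le\frac{Y_i(x)\,2^{-(1-\delta/2)k_i}}p.$$
By Jensen's inequality,
$$H(x_i\mid x_{-i})\ge\log p+(1-\delta/2)k_i-\log(2mk_i^2/\theta_2).$$
Since $k_i\ge L$ and $L$ is large, the distribution is $\delta$-spread with $\ell_i=k_i+1$.

*Progress.* Let $\sigma$ be uniform on $(S')^m$. Writing $D$ for relative entropy, consider the potential
$$\Psi=D(\sigma\|\pi)+\sum_iD(\sigma_{-i}\|\pi_{-i}).$$
It is nonnegative and initially at most $m^2\log n$. Suppose that $\pi(E)<\theta_2$. Since $\sigma(\Phi)\ge\theta_0$, one of three cases holds.

*Case 1: $\sigma(E)\ge\theta_0/2$.* Move (A) decreases $\Psi$ by at least
$$\sigma(E)-(m+1)\log(1+\theta_2)\ge\theta_0/4.$$

*Case 2: for some $i$, the tuples heavy at $i$ have $\sigma$-measure at least $\theta_1$.* Move (B$_i$) returns at most $2^Lp$ sites, at least $\theta_1\gamma p$ of which lie in $S'$. This is a success with $K=2^L$ and $\kappa=\theta_1\gamma$.

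*Case 3: for some $i$, the tuples correlated at $i$ have $\sigma$-measure at least $\theta_1$.* Call $z\in S'$ *useful* if a fraction at least $\theta_1/2$ of the tuples of $(S')^m$ with $x_i=z$ are correlated at $i$. There are at least $\theta_1|S'|/2$ useful points. So, for some $k\ge L$, at least $2^{-k}\theta_1|S'|/2$ of them have $k_i(z)=k$.

Each of these points has $\pi_i(z)>2^{-k-1}/p$. Move (C$_i$) therefore draws one of them with probability at least $4^{-k}\theta_1\gamma/4$.

After that draw, the new distribution is everywhere at least $\pi/2$. Moreover, the new marginal on the coordinates other than $i$ is at least $2^{\delta k/2}\pi_{-i}/2$ on a set of $\sigma_{-i}$-measure at least $\theta_1/2$. Thus $\Psi$ decreases by at least
$$\theta_1\delta k/4-(m+1)\ge\theta_1\delta k/8.$$

In Cases 1 and 3, there is consequently a number $\Delta\ge\theta_0/4$ such that the next move decreases $\Psi$ by at least $\Delta$ with probability at least $2^{-C_0\Delta}$, where $C_0$ is a constant. By induction on $\lfloor4\Psi/\theta_0\rfloor$, the procedure succeeds within $4\Psi/\theta_0+1$ further iterations with probability at least $2^{-C_0\Psi}/(2m+1)$. We may therefore abandon it after $O(\log n)$ iterations, and the success probability is $n^{-O(1)}$.

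Finally, represent $\pi$ by integer weights with total $Z$. After a move, it has such a representation with total at most $2Z^2$. After $O(\log n)$ moves, the numbers still have polynomially many bits. □

## 7. From a spread distribution to a fractional placement

Fix a class $\mathcal M$ and an integer $m\ge2$, and put $\gamma=1/m$. In this section all costs $c(x,y)$ lie in $[0,1]$.

### 7.1. Three preparatory lemmas

The first lemma defines the parameter $t$, which is the only way in which the algorithm depends on $\mathcal M$.

**Lemma 7.1.** *There is an integer $t\ge7m/\gamma$ with the following property. Let $c^{1/e}$ be $(1/t)$-close to $\mathcal M$. Let $r,g\in[0,1]^{m\times m}$ be symmetric with the same diagonal. Suppose that, for every $F$ with $t$ vertices of each type, there are distinct sites whose costs agree with $c_F$ to within $1/t$. Then some template of $\mathcal M$ agrees entrywise with $(r,g)$ to within $\gamma$.*

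**Proof.** Otherwise, take a counterexample for each large $t$. A subsequence of the pairs $(r,g)$ converges. Its limit is a template, because $\mathcal M$ is closed under subspaces and limits. This contradicts the choice of the counterexamples. □

**Lemma 7.2.** *For every $M\ge2$, there are a constant $\theta>0$ and a polynomial-time procedure that, given distributions $\mu_1,\dots,\mu_M$ on $V$, finds distributions $\nu_j\le\mu_j/\theta$ with the following property. With probability at least $\theta$, independent points $x_j\sim\mu_j$ satisfy*
$$c(x_j,x_k)\ge c(\nu_j,\nu_k)-2\gamma\qquad\text{for all }j<k.\tag{3}$$

**Proof.** Maintain sets $A_j$, initially $V$, and thresholds $a_{jk}$ for $j<k$, initially 1. Subsets of $A_j$ are measured by $\mu_j$. A pair in $A_j\times A_k$ is *long* if its cost is at least $a_{jk}$.

Round $s$ uses a constant $\eta_s\in(0,1)$ and considers choosing $x_1,x_2,\dots$ in order. Given $x_1,\dots,x_{j-1}$, let $B_k\subseteq A_k$, for $k\ge j$, consist of the points forming long pairs with all of them. A point of $B_j$ is *acceptable* if, for every $k>j$, it forms long pairs with a fraction at least $\eta_s$ of $B_k$. Examine all sequences of acceptable choices. Along each of them, $\mu_k(B_k)\ge\eta_s^M\mu_k(A_k)$.

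If at least half of $B_j$ is always acceptable, stop. In that case, independent points form only long pairs with probability at least $\prod_j(\eta_s^M\mu_j(A_j)/2)$.

Otherwise, for some sequence, there are $j<k$ and a set $B\subseteq B_j$ of relative measure at least $1/(2M)$ such that less than a fraction $\eta_s$ of $B\times B_k$ is long. Replace $A_j,A_k$ by $B,B_k$, decrease $a_{jk}$ by $\gamma$, and start the next round.

A threshold equal to zero is never decreased, so there are at most $mM^2$ rounds. In round $s$, each set retains a fraction at least $\eta_s^M/(2M)$ of its measure. Choose the constants in reverse order so that
$$\eta_s\le\gamma\prod_{s<s'\le mM^2}\big(\eta_{s'}^M/(2M)\big)^2.$$
At termination, at most a fraction $\gamma$ of $A_j\times A_k$ then has cost $a_{jk}+\gamma$ or more.

Let $\nu_j$ be $\mu_j$ conditioned on $A_j$. Then $c(\nu_j,\nu_k)\le a_{jk}+2\gamma$, so (3) holds whenever all pairs are long. The probability of this event and the measures $\mu_j(A_j)$ are bounded below by a constant $\theta$. □

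We next construct the hypergraph that directs the resampling. By repeated use of Ramsey's theorem and its bipartite version, there is an integer $b$ with the following property. For every coloring of the pairs of $X=[m]\times[b]$ with $t+1$ colors, one can retain $t$ elements of each set $\{i\}\times[b]$ so that the color of a retained pair depends only on the first coordinates of its elements.

We call the elements of $X$ *positions*, and their first coordinates *types*. Put $M=mb$.

**Lemma 7.3.** *There is a finite hypergraph $\mathcal G$, with a position assigned to each vertex, such that:*

*(a) every edge has exactly one vertex of each position, and two edges share at most one vertex;*

*(b) for every coloring of the edges with $(t+1)^{M^2}$ colors, there is a color $\chi$ with the following property. For every graph $F$ on $X$, there are vertices $v_j$ of position $j$, for $j\in X$, such that $v_j,v_k$ lie in no common edge if $jk\in F$, and lie in an edge of color $\chi$ if $jk\notin F$.*

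**Proof.** We first form a hypergraph $\mathcal H$. For each graph $F$ on $X$, create vertices $(F,j)$ of position $j$. For each nonedge $jk$ of $F$, create an edge consisting of $(F,j)$, $(F,k)$ and new vertices in all other positions. Then $\mathcal H$ satisfies (a).

The vertices of $\mathcal G$ of position $j$ are the sequences of $N$ vertices of $\mathcal H$ of position $j$. Every sequence of $N$ edges of $\mathcal H$ defines an edge of $\mathcal G$, position by position. Two different edges differ in some coordinate, so $\mathcal G$ satisfies (a).

By the Hales–Jewett theorem [15], if $N$ is large, every coloring as in (b) has a monochromatic combinatorial line. This is a family of sequences in which some coordinates are fixed, while the remaining coordinates, of which there is at least one, all hold the same arbitrary edge of $\mathcal H$.

Map a vertex $v$ of position $j$ to the sequence that has $v$ in the varying coordinates and, in each fixed coordinate, the vertex of position $j$ of the fixed edge. This embeds $\mathcal H$ in $\mathcal G$ with all edges of one color $\chi$. If two images lie in a common edge of $\mathcal G$, a varying coordinate shows that the original vertices lie in a common edge of $\mathcal H$. The images of the vertices $(F,j)$ therefore satisfy (b). □

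### 7.2. The resampling procedure

Let $0<\varphi\le1$ and $u:V\to[0,3]$. We consider the objective
$$R(\nu)=\varphi^2c(\nu,\nu)+u(\nu).$$
The *profile* of a tuple $x\in V^m$ consists of the numbers $r_{ij}=\lfloor t\,c(x_i,x_j)\rfloor/t$, for $i\ne j$, and $u_i=\lfloor t\,u(x_i)\rfloor/t$. The *value* of the profile is
$$A=\frac{\varphi^2}{m^2}\sum_{i\ne j}r_{ij}+\frac1m\sum_iu_i\le4.$$

For a tuple $(x_j)_{j\in X}$ and a $t$-subset $T\subseteq X$, let $x_T$ denote the distribution of $x_j$ for a uniformly random $j\in T$. The tuple is *$B$-expensive* if $R(x_T)\ge B$ for every such $T$.

Let $\theta$ be the constant of Lemma 7.2. The input to the following procedure is a distribution on $m$-tuples that all have the same profile.

> **Procedure RESAMPLE**
>
> For each multiple $B$ of $\gamma$ in $[0,22]$, start from the input distribution and perform Steps 1 and 2.
>
> 1. For $i=1,\dots,m$ in turn, replace coordinate $i$ by copies that are independent given all other current coordinates. Make one copy for each vertex of $\mathcal G$ of type $i$.
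> 2. For each edge $J$ of $\mathcal G$ in turn, index its vertices by their positions and do the following.
>    - (a) For each value of the coordinates outside $J$, compute the conditional laws $\mu_j$ of the coordinates in $J$. Call the value *good* if each $\mu_j$ gives mass at least $1/2$ to $\{v:\mu_j(v)\le\theta/(2p)\}$.
>    - (b) For each good value, condition every $\mu_j$ on this set and apply Lemma 7.2. Record $\frac1t\sum_{j\in T}\nu_j$ for every $t$-subset $T\subseteq X$.
>    - (c) Resample the coordinates in $J$ independently, given those outside $J$. Then condition on the tuple on $J$ being $B$-expensive. If this event has probability zero, go to the next $B$.
>
> Return a recorded vector with the least value of $R$.

All distributions are stored as explicit tables on a constant number of coordinates, and there are constantly many stages. The procedure therefore takes polynomial time. Every recorded vector is admissible, since $\nu_j\le2\mu_j/\theta\le1/p$ on the support of $\nu_j$. It uses only sites that occur in the input tuples.

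### 7.3. Performance guarantee

**Proposition 7.4.** *There is a constant $\delta>0$ with the following property. If $c^{1/e}$ is $(1/t)$-close to $\mathcal M$, and the input distribution is $\delta$-spread with a profile of value $A$, then RESAMPLE returns a vector $\nu$ with*
$$R(\nu)\le\rho A+15\gamma.$$

**Proof.** Consider the run in which
$$\rho A+10\gamma<B\le\rho A+11\gamma.\tag{4}$$
Assume for a contradiction that no recorded vector has $R<B+4\gamma$.

*The run is completed.* Let $N_0$ be the number of vertices of $\mathcal G$. Choose $\delta_*>0$ with
$$16M\delta_*\le1,\qquad2^{-1/(2\delta_*)}\le\theta/2,\qquad N_0\big(4\delta_*+N_02^{-1/(2\delta_*)}\big)<1.$$
Suppose that the distribution is $\delta_*$-spread when an edge $J$ is processed. By Lemma 6.2(c) and Markov's inequality, the value outside $J$ is good with probability at least $1-8M\delta_*\ge1/2$. Given a good value, the resampled points satisfy (3) with probability at least $2^{-M}\theta$.

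The values of $u$ on the support of any one coordinate differ by at most $1/t$. The diagonal terms of $c(\nu,\nu)$, for $\nu=\frac1t\sum_{j\in T}\nu_j$, contribute at most $1/t$. Thus (3) implies
$$R\Big(\frac1t\sum_{j\in T}\nu_j\Big)\le R(x_T)+2\gamma+2/t\le R(x_T)+4\gamma$$
for every $T$. By our assumption, the tuple is then $B$-expensive. So the event in Step 2(c) has probability at least $2^{-M-1}\theta$.

By Lemma 6.2, Step 1 multiplies the spread parameter by at most $N_0^m$, and each edge multiplies it by at most $M2^{M+2}/\theta$. Choose $\delta$ so that its product with all these factors is at most $\delta_*$. By induction, the run is completed and the final distribution is $\delta_*$-spread.

*The final configuration.* By Lemma 6.2(c), a given coordinate equals some other coordinate with probability at most $4\delta_*+N_02^{-1/(2\delta_*)}$. Hence the final support contains an assignment of distinct sites to the vertices of $\mathcal G$. Fix one.

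After Step 1, every pair of coordinates of different types $i,j$ has rounded cost $r_{ij}$. Resampling $J$ preserves the joint law of any set of coordinates that meets $J$ at most once, and conditioning only shrinks the support. By Lemma 7.3(a), our assignment therefore has three properties:

- every edge of $\mathcal G$ carries a $B$-expensive tuple;
- a pair of vertices of different types $i,j$ that lies in no edge has rounded cost $r_{ij}$;
- a vertex of type $i$ has rounded weight $u_i$.

*The template.* Color each edge by its matrix of costs, indexed by positions and rounded down to multiples of $1/t$. Let $\chi$ be the color given by Lemma 7.3(b). By the choice of $b$, we can retain $t$ positions of each type so that the entry of $\chi$ for distinct retained positions of types $i,j$ is a number $g_{ij}$ depending only on the types. Put $r_{ii}=g_{ii}$.

By Lemma 7.3(b), every $c_F$ with $t$ vertices of each type is realized by distinct sites to within $1/t$. Lemma 7.1 gives a template $(r^*,g^*)$ of $\mathcal M$ within $\gamma$ of $(r,g)$.

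Write $\bar u=(u_1,\dots,u_m)$. Taking $\lambda$ uniform gives
$$\operatorname{val}(\varphi^2r^*,\bar u)\le A+1/m+\gamma=A+2\gamma.$$
Now let $\lambda$ attain $\operatorname{val}(\varphi^2g,\bar u)$. Choose a set $T$ of $t$ retained positions in which the proportion of each type $i$ is within $1/t$ of $\lambda_i$. On an edge of color $\chi$,
$$B\le R(x_T)\le\operatorname{val}(\varphi^2g,\bar u)+\frac{5m+2}t\le\operatorname{val}(\varphi^2g^*,\bar u)+2\gamma.$$
Applying (1) with the weights $\bar u/\varphi^2$ yields
$$B\le\rho(A+2\gamma)+2\gamma\le\rho A+10\gamma,$$
which contradicts (4). □

## 8. The approximation algorithm

### 8.1. Bounded instances

An instance is *bounded* if $c$ and $w$ take values in $[0,1]$. The following standard lemma lets us guess the effect of the part of the optimum that lies in a known set of $O(p)$ sites.

**Lemma 8.1.** *Given a bounded instance and $C\subseteq V$, one can list at most $(2n+1)^{|C|/(p\gamma^2)}$ functions $f:V\to[0,1]$ with the following property. For every $\mu:C\to[0,1/p]$ of total mass at most 1, some listed $f$ satisfies $|f(x)-c(x,\mu)|\le\gamma$ for all $x\in V$.*

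**Proof.** Let $c_x$ be the restriction of $c(x,\cdot)$ to $C$. Start with the vector $a=0$ on $C$. While $|\langle\mu-a,c_x\rangle|>\gamma$ for some $x$, add $\pm\gamma c_x/|C|$ to $a$, with the sign of this inner product.

Each step decreases $\|\mu-a\|_2^2$ by at least $\gamma^2/|C|$, and its initial value is at most $1/p$. So there are at most $|C|/(p\gamma^2)$ steps. For every sequence of at most this many points and signs, list the function $x\mapsto\langle a,c_x\rangle$, truncated to $[0,1]$. □

**Proposition 8.2.** *There is a randomized polynomial-time algorithm that, given a bounded instance $(1/t)$-close to $\mathcal M$, finds with probability at least $2/3$ a placement $P$ with*
$$Q(P)\le\rho\min_{|S|=p}Q(S)+31\gamma.$$

**Proof.** An admissible vector can be turned into a placement without increasing $Q$. Indeed, $Q$ is concave along a transfer of mass between sites $x$ and $y$, since the quadratic coefficient is $-2c(x,y)$. If two entries lie strictly between $0$ and $1/p$, transfer mass in the better direction until one of them reaches a bound, and repeat. It therefore suffices to find an admissible vector.

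Fix an optimal placement $S$. The algorithm maintains a set $C$, initially empty, and works in phases. Each guess below is made at random among polynomially many possibilities.

In a phase, write $S'=S\setminus C$ and $\varphi=|S'|/p$, and let $\mu_0$ equal $1/p$ on $S\cap C$ and zero elsewhere. Guess $\varphi$ and a function $f$ of Lemma 8.1 for $\mu_0$. By linear programming, minimize $f(\mu)+w(\mu)$ over all $\mu:C\to[0,1/p]$ of total mass $1-\varphi$ such that
$$c(x,\mu)\le f(x)+\gamma\qquad(x\in V).$$
Since $\mu_0$ is feasible, the solution satisfies
$$Q(\mu)\le f(\mu)+w(\mu)+\gamma\le Q(\mu_0)+2\gamma.\tag{5}$$

If $\varphi\le\gamma$, extend $\mu$ arbitrarily to an admissible vector. Its value is at most $Q(S)+5\gamma$, and we are done.

Otherwise, put $u=\varphi(w+2f)$ and define $R$ as in Section 7.2. Then
$$Q(\mu_0)+R(S')\le Q(S)+2\gamma.\tag{6}$$
The profile of a uniformly random tuple of $(S')^m$ has expected value at most $R(S')\le4$. By Markov's inequality, its value is at most $R(S')+\gamma$ with probability at least $\gamma/5$. Hence some profile of value $A\le R(S')+\gamma$ is shared by a fraction at least
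$$\theta_0=\frac{\gamma}{5(3t+1)^{m^2}}$$
of these tuples. Guess this profile, and let $\Phi$ consist of all tuples in $(V\setminus C)^m$ that have it.

Run DECORRELATE on $\Phi$, with $\delta$ as in Proposition 7.4. If it returns a set, add the set to $C$ and start a new phase. If it returns a distribution, run RESAMPLE to obtain $\nu$.

Since $\nu$ is supported outside $C$, the vector $\mu+\varphi\nu$ is admissible. By (5), Proposition 7.4 and (6),
$$\begin{aligned}Q(\mu+\varphi\nu)&\le Q(\mu_0)+R(\nu)+4\gamma\\&\le Q(\mu_0)+\rho R(S')+23\gamma\\&\le\rho Q(S)+31\gamma.\end{aligned}$$

Each successful phase other than the last adds at most $Kp$ sites to $C$, including at least $\kappa p$ new points of $S$. So we allow at most $1/\kappa+1$ phases, and $|C|=O(p)$ throughout. In particular, the lists of Lemma 8.1 have polynomial size. All guesses and calls succeed with probability $n^{-O(1)}$. Repeat the process polynomially many times and keep the best placement. □

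### 8.2. Arbitrary instances

**Proof of Theorem 3.1(1).** We may assume that $\varepsilon\le1/5$ is rational. We obtain the ratio $\rho+82\varepsilon$, which suffices. Take $\gamma=1/m\le\varepsilon^3/124$ and $\tau=1/t$.

A placement of cost zero consists of $p$ sites of weight zero at mutual distance zero, and is easily found if it exists. Otherwise, let $S$ be optimal. Try all possibilities for a power of two $\Delta$ with $Q(S)\le\Delta<2Q(S)$, and for a site $v\in S$ with $c(v,S)\le c(S,S)$. Put
$$\psi(x)=2c(v,x)+w(x),\qquad V_0=\{x:\psi(x)\le2\Delta/\varepsilon^2\}.$$
Since $\psi(S)\le2\Delta$, the number $k=|S\setminus V_0|$ is at most $\varepsilon^2p$. Try all values of $k$, and put $p_0=p-k$.

For a placement $P=P_0\cup O$ with $P_0\subseteq V_0$, $O\subseteq V\setminus V_0$ and $|O|=k$, define
$$\widetilde Q(P)=\frac{p_0^2}{p^2}c(P_0,P_0)+\frac1p\sum_{x\in P_0}w(x)+\frac1p\sum_{x\in O}\psi(x).$$
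Then
$$Q(P)-\widetilde Q(P)=\frac2{p^2}\sum_{x\in O,\,y\in P}\big(c(x,y)-c(v,x)\big)-\frac1{p^2}\sum_{x,y\in O}c(x,y).$$
For both values of $e$, the function $\sqrt c$ is a metric. Therefore
$$|c(x,y)-c(v,x)|\le2\sqrt{c(v,x)c(v,y)}+c(v,y),\qquad c(x,y)\le2c(v,x)+2c(v,y).$$
The Cauchy–Schwarz inequality now gives
$$|Q(P)-\widetilde Q(P)|\le\big(4\sqrt{k/p}+6k/p\big)c(v,P)\le10\varepsilon\,c(v,P).$$
Put $\widehat Q(P)=\widetilde Q(P)+10\varepsilon\,c(v,P)$. Then $Q(P)\le\widehat Q(P)$ and $\widehat Q(S)\le(1+20\varepsilon)Q(S)$.

The function $\widehat Q$ is the sum of a nonnegative linear function of $O$ and a function of $P_0$. We minimize the first by sorting. The second is $(p_0/p)^2$ times the objective of an instance on $V_0$ with $p_0$ facilities, in which $w$ is replaced by
$$\frac p{p_0}\big(w(x)+10\varepsilon\,c(v,x)\big).$$
All costs and weights of this instance are at most $4\Delta/\varepsilon^2$. Divide them by this number and apply Proposition 8.2. The resulting placement satisfies
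$$Q(P)\le\widehat Q(P)\le\rho\,\widehat Q(S)+\frac{124\gamma\Delta}{\varepsilon^2}\le(\rho+82\varepsilon)Q(S).\qquad\square$$

**Remark 8.3.** In a bounded instance, Hoeffding's inequality shows that $c(\cdot,S)$ is uniformly approximated to within $\gamma$ by the average over some $O(\gamma^{-2}\log n)$ sites. Use these averages as the functions $f$, take $C=V$ in (5), and apply the reduction above. As in [1, 8], this gives a quasi-polynomial approximation scheme for all metrics. So the lower bounds of Theorem 3.1 cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## 9. Thresholds of particular classes

**Corollary 9.1.** *We have $\rho_e(\mathcal M)=1$ if and only if $\mathcal M$ has no two-type template with*
$$r_{12}<g_{12}\qquad\text{and}\qquad2r_{12}<g_{11}+g_{22}.\tag{7}$$

**Proof.** Given such a template, take $u=(g_{22},g_{11})$. For $a\in\{r,g\}$, the objective at $(\lambda,1-\lambda)$ is
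$$g_{11}+g_{22}+\lambda(1-\lambda)(2a_{12}-g_{11}-g_{22}).$$
By (7), $\operatorname{val}(r,u)<\operatorname{val}(g,u)$, so $\rho>1$.

For the converse we use the shifting argument of Motzkin and Straus [19]. Given any template and any $u\ge0$, let $\lambda$ attain $\operatorname{val}(r,u)$ with the smallest possible support. Distinct $i,j$ in the support satisfy $2r_{ij}<g_{ii}+g_{jj}$. Otherwise the objective would be concave along a transfer of mass between $i$ and $j$, and the support could be reduced.

The restriction to the types $i,j$ is a template. If no template satisfies (7), it follows that $g_{ij}\le r_{ij}$ throughout the support. Hence $\operatorname{val}(g,u)\le\operatorname{val}(r,u)$. □

The *$\{1,2\}$-metric* of a graph assigns distance 1 to adjacent vertices and distance 2 to the other pairs.

**Corollary 9.2.** *The classes generated by the following families have the stated thresholds.*

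1. *All metrics: $\rho=2^e$.*
2. *Shortest-path metrics on arbitrary sets of nodes of graphs from a family $\mathcal N$ of connected graphs, with arbitrary nonnegative edge lengths: $\rho=1$ if $\mathcal N$ excludes some minor, and $\rho=2^e$ otherwise.*
3. *Finite subsets of $L_q$, for fixed $1\le q<\infty$: $\rho=1$.*
4. *$\{1,2\}$-metrics of graphs with independence number at most $h$: $\rho=1$.*
5. *$\{1,2\}$-metrics of graphs with clique number at most $h$, where $h\ge2$: $\rho_1=2h/(h+1)$.*

**Proof.** (1) Take $g_{ij}=2^e$ for all $i,j$, $r_{ij}=1$ for $i\ne j$, and $u=0$. The ratio in (1) tends to $2^e$ as $m$ grows. Observation 2.4 gives the upper bound.

(2) If every complete graph is a minor of a member of $\mathcal N$, all metrics arise. Give contracted edges length zero and deleted edges a very large length.

Suppose instead that $K_h$ is excluded, where we may take $h\ge4$, and that some template has $r_{12}<g_{12}$. Let $F$ have $h$ vertices of type 1 and, for each subset of them, a vertex of type 2 adjacent to exactly that subset. In a network approximating $c_F^{1/e}$, balls shatter a set of $h$ nodes. This persists when the lengths are perturbed to positive rationals.

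Scaling and subdividing now give an unweighted $K_h$-minor-free graph whose balls shatter $h$ vertices. This is impossible, since the balls of such a graph have VC-dimension at most $h-1$ [10]. Apply Corollary 9.1.

(3) Suppose that some template has $r_{12}<g_{12}$. Use the graphs with vertices $x_i$ of type 1 and $y_j$ of type 2 in which $x_iy_j$ is an edge exactly when $i<j$. An ultrapower of $L_q$ is again an $L_q$-space. In it we obtain bounded sequences with
$$\lim_i\lim_j\|x_i-y_j\|^e=r_{12}\ne g_{12}=\lim_j\lim_i\|x_i-y_j\|^e.$$
Krivine and Maurey [16] proved that such iterated limits agree in $L_q$-spaces. Apply Corollary 9.1.

(4), (5) A template with all entries equal has ratio 1. Any other template of these classes can be scaled to have entries in $\{1,2^e\}$, with 1 representing adjacency.

In case (4), every diagonal entry is 1, so (7) fails.

In case (5), with $e=1$, every diagonal entry is 2. The pairs with $r_{ij}=1$ form a graph of clique number at most $h$. By the Motzkin–Straus theorem [19], the sum of $\lambda_i\lambda_j$ over its ordered adjacent pairs is at most $1-1/h$. Hence $\lambda^Tr\lambda\ge1+1/h$, whereas $\lambda^Tg\lambda\le2$. The template from (1), with $m=h$, attains the ratio $2h/(h+1)$. □

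In case (1), the reduction of Section 5 uses only the distances 1 and 2 and no node weights. Under Hypothesis 2.5, the constants 2 and 4 of [17] are therefore optimal. For $h\ge2$, case (4) includes the complements of all bipartite graphs, so its balls have unbounded VC-dimension.

## 10. Concluding remarks

Under Hypothesis 2.5, the approximability of node-weighted compact location on a class of metrics is determined by the templates of the class. Table 1 collects the values computed above.

**Table 1.** Approximation thresholds. The upper bounds are randomized and hold up to any fixed $\varepsilon>0$. The lower bounds assume Hypothesis 2.5.

| Distances | (Min-Sum) | (Min-Var) |
|---|---|---|
| Any class $\mathcal M$ | $\rho_1(\mathcal M)$ | $\rho_2(\mathcal M)$ |
| All metrics | 2 | 4 |
| Networks excluding a fixed minor | 1 | 1 |
| Networks excluding no minor | 2 | 4 |
| $L_q$, fixed $1\le q<\infty$, any dimension | 1 | 1 |
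| $\{1,2\}$-metrics, bounded independence number | 1 | 1 |

Several questions remain. The algorithm is not practical: the parameter $t$ comes from a compactness argument, and the degree of the polynomial involves Hales–Jewett numbers. We do not know whether move (C$_i$) can be derandomized. For a general class the lower bound uses node weights, so the threshold without them may be smaller than $\rho$. It would also be interesting to find a corresponding theorem for the bicriteria problems of [17].
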